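\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\bd}{\bm{d}}
\newcommand{\bD}{\bm{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}

\title{A Short Proof of the Cost--Leakage Bound for Sequential Random Sampling PIR with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential random sampling DNA private information retrieval, a user draws random files from servers and tries to hide which file is wanted. Suppose that this file is uniformly distributed, that the servers hold disjoint sets of $\alpha$ files each, and that they all collude. Wang, Silberstein, and Yaakobi bounded the mutual information leakage at a given download cost from below by a finite optimization problem, and showed that the bound is attained for $\alpha=2$. We give a short proof of both statements by comparing a scheme with the download of the whole database. The proof uses no martingale and never computes the probability of a response sequence. In the same model, the method also expresses the optimal tradeoff for every $\alpha$ as a finite convex program. This program shows that the earlier bound is not always tight for two servers of three files.
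\end{abstract}

\section{Introduction}
DNA is a dense and durable medium for archiving data~\cite{church}. Its strands are kept in unordered pools, so a read is commonly modeled as a uniform sample from a pool, and retrieval is charged by the expected number of samples~\cite{barlev}.

A user may also want to hide which file is being retrieved. This is the goal of private information retrieval (PIR)~\cite{chor}. Classical protocols rely on servers that can address their files and compute on them, so DNA pools call for different schemes. Erdo\u{g}an \emph{et al.}~\cite{erdogan} use primers for selective access. Sequential random sampling DNA PIR (SRS DNA PIR), introduced for one server in~\cite{single}, uses sampling alone and obtains privacy from additional reads.

Wang, Silberstein, and Yaakobi~\cite{wsy} studied a uniformly chosen desired file and $m$ fully colluding servers that hold disjoint sets of $\alpha$ files. Their main result has two parts. For every $m$ and $\alpha$, the leakage at a given cost is at least the value of an optimization problem~\cite[Theorem~3]{wsy}. For $\alpha=2$, every feasible point of that problem is realized by a scheme, so the bound is tight~\cite[Theorem~4]{wsy}. The first part is proved by building a submartingale for each server and applying the optional stopping theorem. The second is proved by a separate cost calculation, followed by the likelihood of every response sequence and Bayes' rule. We know of no other proof of the whole result. In later work on coded storage, the same authors prove a single-server cost inequality by summing the one-step drifts directly, with monotone convergence in place of optional stopping~\cite[proof of Lemma~2]{coded}.

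In this paper, we prove both parts by looking at the full download, in which every server is read until all its files have appeared. This is used in two ways.
\begin{itemize}
\item \emph{Cost.} Any scheme can be completed to a full download. Its cost is therefore at least the cost of the full download minus that of the completion, and both are coupon collector expectations. This subtraction replaces the drift arguments of~\cite{wsy,coded}. It also gives the exact cost of the optimal scheme.
\item \emph{Leakage.} In the optimal scheme, the record of the full download is independent of the three variables in the optimization problem. Hence it can be revealed to the servers for free. This replaces the likelihood calculation.
\end{itemize}
The optimization problem, its variables, the entropy inequality~\eqref{eq:easy}, and the scheme for $\alpha=2$ are those of~\cite{wsy}. Drawing all responses in advance is a standard device, used for bandits in~\cite[Ch.~4]{bandits} and for SRS DNA PIR in~\cite{coded}. We use only basic properties of entropy, and no result of these works is assumed.

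Section~\ref{sec:model} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:two} contain the entire proof. Sections~\ref{sec:any} and~\ref{sec:num} are not needed for it. They treat two questions left open in~\cite{wsy} for the same model: the optimal tradeoff for $\alpha>2$, and whether the bound is always tight. Section~\ref{sec:end} closes with open problems.

\section{System Model and Background}\label{sec:model}
We write $[k]=\{1,\ldots,k\}$ and $H_k=\sum_{i=1}^k 1/i$, with $H_0=0$. Entropy and mutual information are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$.

\begin{definition}[SRS DNA PIR scheme~\cite{wsy}]
There are $n=m\alpha$ files, split among $m$ servers with $\alpha$ files each. A query to a server returns one of its files, uniformly and independently of the past. The desired file $X$ is uniform over all $n$ files. A \emph{scheme} $\cS$ uses $X$, private coins, and the responses so far to choose the next server or to stop. With probability one, it must stop with $X$ among the responses $R=(r_1,\ldots,r_\tau)$. Its \emph{download cost} is $E_\cS=\bbE[\tau]$, and its \emph{privacy leakage} is $L_\cS=I(X;R)$. The optimal tradeoff is
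\[L_{m,\alpha}(E)=\inf\{L_\cS: E_\cS=E\}.\]
\end{definition}

We draw the responses in advance. Each server has a \emph{tape}, an infinite sequence of independent uniform samples of its files, and a query reads the next entry. The tapes, the coins, and $X$ are mutually independent. Once $i<\alpha$ distinct files have appeared on a tape, the wait for a new one is geometric with mean $\alpha/(\alpha-i)$. So the expected number of reads needed to go from $d$ distinct files to all $\alpha$ is
\begin{equation}\label{eq:coupon}
\sum_{i=d}^{\alpha-1}\frac{\alpha}{\alpha-i}=\alpha H_{\alpha-d}.
\end{equation}

Number the queried servers in the order of their first queries. Let $D_j$ count the distinct files returned by the $j$-th of them, with $D_j=0$ if fewer than $j$ servers are queried. Then $\bD=(D_1,\ldots,D_m)$ lies in the set $\mathcal{D}_{m,\alpha}$ of nonzero vectors in $\{0,\ldots,\alpha\}^m$ whose zeros come last. Define $J$ and $K$ by requiring that $X$ be the $K$-th distinct file returned by the $J$-th queried server. Once $R$ is known, naming $X$ is the same as naming $(J,K)$, so
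\begin{equation}\label{eq:leak}
L_\cS=\log n-H(J,K\mid R).
\end{equation}
Since $R$ determines $\bD$, we also have
\begin{equation}\label{eq:easy}
H(J,K\mid R)\le H(J,K\mid\bD).
\end{equation}

\begin{definition}
A distribution $p$ of $(\bD,J,K)$ on $\mathcal{D}_{m,\alpha}\times[m]\times[\alpha]$ is \emph{admissible} if $K\le D_J$ with probability one, and $K$ is uniform on $[\alpha]$ and independent of $J$. Let
\[c(\bd)=\sum_{j=1}^m\alpha\,(H_\alpha-H_{\alpha-d_j}).\]
For $E\ge\alpha$, let
\begin{equation}\label{eq:program}
\underline{L}_{m,\alpha}(E)=\min_p\ \{\log n-H_p(J,K\mid\bD)\},
\end{equation}
where $p$ ranges over the admissible distributions with $\bbE_p[c(\bD)]\le E$.
\end{definition}

This is problem~(2) of~\cite{wsy}. There, admissibility is written as $p_{\bd,j,k}=0$ for $k>d_j$ and $\sum_{\bd}p_{\bd,j,k}=a_j/\alpha$, the cost $c(\bd)$ as $\sum_j g(d_j)$, and the conditional entropy as $\sum_{\bd}\phi(\bm{p}_{\bd})$. The minimum exists, since the objective is continuous and the feasible set is compact. That set is nonempty because $J=1$, $\bD=(K,0,\ldots,0)$ has expected cost $\alpha$.

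\section{Lower Bound on the Cost-Leakage Tradeoff}\label{sec:lower}
Two lemmas show that every scheme gives a feasible point of~\eqref{eq:program}. Call a scheme \emph{frugal} if it never queries a server that has already returned all its files.

\begin{lemma}\label{lem:cost}
Every scheme $\cS$ satisfies $E_\cS\ge\bbE[c(\bD)]$, with equality if $\cS$ is frugal.
\end{lemma}
\begin{IEEEproof}
After $\cS$ stops, complete the download by querying each server until it has returned all its files. An event $\{R=\bm r\}$ does not involve the tape entries that $\bm r$ leaves unread, so given $R$ these entries are still independent and uniform. By~\eqref{eq:coupon}, the completion takes $\bbE[\sum_j\alpha H_{\alpha-D_j}]$ queries on average.

The scheme and the completion together read each tape at least to the first point where all its files have appeared, and exactly to that point if $\cS$ is frugal. By~\eqref{eq:coupon} with $d=0$,
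\[E_\cS+\bbE\Big[\sum_{j=1}^m\alpha H_{\alpha-D_j}\Big]\ge m\alpha H_\alpha,\]
with equality if $\cS$ is frugal. Subtracting gives the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:adm}
For every scheme, the distribution of $(\bD,J,K)$ is admissible.
\end{lemma}
\begin{IEEEproof}
We have $K\le D_J$ because $X$ is retrieved. Now fix $X=x$. The value of $J$ is settled before the tape containing $x$ is first read, so it depends only on the coins and the other tapes. The value of $K$ is the rank of $x$ in the order of first appearances on its own tape, which is uniform by symmetry. Thus $K$ is uniform given $(X,J)$, and hence given $J$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~3]{wsy}}]\label{thm:lower}
For all $m$, $\alpha$, and $E\ge\alpha$, we have $L_{m,\alpha}(E)\ge\underline{L}_{m,\alpha}(E)$.
\end{theorem}
\begin{IEEEproof}
If $E_\cS=E$, then the distribution of $(\bD,J,K)$ is feasible in~\eqref{eq:program} by Lemmas~\ref{lem:cost} and~\ref{lem:adm}. By~\eqref{eq:leak} and~\eqref{eq:easy}, its objective value is at most $L_\cS$.
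\end{IEEEproof}

\section{Constructions of Optimal Schemes}
\subsection{Servers of Size Two}\label{sec:two}
When $\alpha=2$, the first response of the server that stores $X$ tells the user the value of $K$. The following scheme relies on this.

\begin{construction}[{\cite[Construction~1]{wsy}}]\label{con:two}
Let $\alpha=2$, and let $p$ be admissible.
\begin{enumerate}
\item Draw $J$ according to $p$. Draw an ordering $\sigma$ of the $m$ servers, uniformly among those in which $\sigma(J)$ stores $X$.
\item Send one query to each of $\sigma(1),\ldots,\sigma(J)$ in turn. Put $K=1$ if the last response is $X$, and $K=2$ otherwise. Draw $\bD$ from $p(\cdot\mid J,K)$, and let $M$ be its number of nonzero entries.
\item Send one query to each of $\sigma(J+1),\ldots,\sigma(M)$ in turn. Then go through the indices $j$ with $D_j=2$ in increasing order, reading $\sigma(j)$ until its other file appears.
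\end{enumerate}
\end{construction}

Since $D_J\ge K\ge1$, we have $J\le M$ and the file $X$ is retrieved. So this is a scheme, and $\bD,J,K$ have the meanings given to them in Section~\ref{sec:model}.

\begin{theorem}[{\cite[Theorem~4]{wsy}}]\label{thm:two}
For $\alpha=2$, every $m$, and every admissible $p$, the scheme $\cS$ of Construction~\ref{con:two} satisfies
\[E_\cS=\bbE_p[c(\bD)],\qquad L_\cS=\log n-H_p(J,K\mid\bD).\]
\end{theorem}
\begin{IEEEproof}
Let $W$ consist of $\sigma$ and all the tapes. The server that stores $X$ is uniform, so $\sigma$ is a uniform ordering for every value of $J$. Hence $W$ is independent of $J$. Given $(W,J)$, the file $X$ is uniform among the files of $\sigma(J)$, so $K$ is uniform. Given $(W,J,K)$, the vector $\bD$ has distribution $p(\cdot\mid J,K)$. Therefore $(\bD,J,K)$ has distribution $p$ and is independent of $W$. The scheme is frugal, so Lemma~\ref{lem:cost} gives its cost.

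Whatever $J$ and $K$ are, the scheme reads $\sigma(1),\ldots,\sigma(M)$ once each and then finishes, in order, the servers with $D_j=2$. So $R$ is a function of $(\bD,W)$, and
\begin{equation}\label{eq:reverse}
H(J,K\mid R)\ge H(J,K\mid\bD,W)=H(J,K\mid\bD).
\end{equation}
Thus~\eqref{eq:easy} is an equality, and~\eqref{eq:leak} gives the leakage.
\end{IEEEproof}

\begin{corollary}\label{cor:two}
For all $m$ and $E\ge2$, we have $L_{m,2}(E)=\underline{L}_{m,2}(E)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:two} to a minimizer of~\eqref{eq:program}. If the cost is below $E$, raise it to $E$ by appending an independent random number of queries to a fixed server, as in~\cite{coded}. The appended responses are independent of $(X,R)$, so the leakage does not increase. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{IEEEproof}

This completes the proof of the main result of~\cite{wsy}.

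\subsection{Servers of Any Size}\label{sec:any}
For $\alpha>2$, the user learns $K$ only gradually, and the order of the queries can reveal something about it. The same method gives the exact tradeoff once this order is recorded.

Keep only the first occurrence of each file in $R$, and replace it by the letter $j$ if it came from the $j$-th queried server. The result is a nonempty word $P$ over $[m]$. Its letters first appear in the order $1,2,\ldots$, and none occurs more than $\alpha$ times. Let $\mathcal{P}$ be the finite set of such words. We write $|w|_j$ for the number of letters $j$ in a word $w$, so that $D_j=|P|_j$. For a distribution $q$ of $(P,J,K)$ on $\mathcal{P}\times[m]\times[\alpha]$, put
\[Q(w,j,k)=\Pr\nolimits_q(P\text{ begins with }w,\ J=j,\ K=k).\]

\begin{definition}
The distribution $q$ is \emph{causal} if $K\le|P|_J$ with probability one and, for every possibly empty word $w$ and all $a,j\in[m]$, the value $Q(wa,j,k)$ is the same for all $k$ with $|w|_j<k\le\alpha$.
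\end{definition}

Taking $w$ empty and $a=1$ shows that $K$ is then uniform and independent of $J$. Describing a strategy by linear constraints on prefix probabilities is familiar from the sequence form of a game~\cite{stengel}.

\begin{theorem}\label{thm:any}
For all $m$, $\alpha$, and $E\ge\alpha$,
\begin{equation}\label{eq:exact}
L_{m,\alpha}(E)=\min_q\ \{\log n-H_q(J,K\mid P)\},
\end{equation}
where $q$ ranges over the causal distributions with $\bbE_q[c(\bD)]\le E$.
\end{theorem}
\begin{IEEEproof}
We first show that every scheme induces a causal distribution. Fix $X=x$, a word $wa$, an index $j$, and $k,k'\in[\alpha]$ larger than $|w|_j$. On the tape containing $x$, exchange the names of the $k$-th and $k'$-th distinct files. This involution preserves the distribution of the tape, because the order of first appearances is uniform and independent of the pattern of repetitions. It leaves $J$ unchanged, and it exchanges the events $K=k$ and $K=k'$.

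Suppose that $J=j$ and that $P$ begins with $wa$. Neither exchanged file is read before the query that produces the last letter of $wa$. After the exchange, the run is therefore the same up to that query, and the query still returns a new file. So $P$ still begins with $wa$, which proves $Q(wa,j,k)=Q(wa,j,k')$.

The inequality ``$\ge$'' in~\eqref{eq:exact} now follows from Lemma~\ref{lem:cost}, from~\eqref{eq:leak}, and from $H(J,K\mid R)\le H(J,K\mid P)$. The minimum exists by compactness. The feasible set is nonempty, since reading only the server of $X$ until $X$ appears costs $\alpha$.

Conversely, let $q$ be causal. Draw $J$ according to $q$, draw $\sigma$ as in Construction~\ref{con:two}, and let $K$ be the rank of $X$ on its tape. Query $\sigma(1)$ once and start from the word $w=1$. At a word $w$, choose each letter $a$ with probability
\[Q(wa,J,K)/Q(w,J,K),\]
and stop with the remaining probability. If $a$ is chosen, read $\sigma(a)$ until a new file appears, and continue from $wa$. The user can compute these probabilities. Indeed, either $X$ has appeared and $K$ is known, or $K>|w|_J$, and by causality neither the numerator nor the denominator varies with $K$ in that range.

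Given $(W,J,K)$, the final word $P$ has distribution $q(\cdot\mid J,K)$. As in Theorem~\ref{thm:two}, it follows that $(P,J,K)$ has distribution $q$ and is independent of $W$. In particular, $X$ is retrieved. The scheme is frugal, and $R$ is a function of $(P,W)$. Lemma~\ref{lem:cost} gives the cost $\bbE_q[c(\bD)]$, and~\eqref{eq:reverse} with $P$ in place of $\bD$ gives the leakage $\log n-H_q(J,K\mid P)$. Finally, raise the cost to $E$ as in Corollary~\ref{cor:two}.
\end{IEEEproof}

\begin{remark}
Problem~\eqref{eq:exact} is a finite convex program, because its constraints are linear and conditional entropy is concave in the joint distribution. It generally has more variables than~\eqref{eq:program}, and we make no claim that it can be solved efficiently for large $m$ and $\alpha$.
\end{remark}

\section{Numerical Comparison}\label{sec:num}
We compare~\eqref{eq:program} with~\eqref{eq:exact} at one point, to show that Corollary~\ref{cor:two} does not extend to all $\alpha$. The argument is a dual certificate of the kind used in rate-distortion theory; see~\cite{lin} for the link between that theory and PIR with leakage.

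\begin{claim}
For $E^*=2291/374\approx6.126$, we have $L_{2,3}(E^*)>\underline{L}_{2,3}(E^*)$.
\end{claim}
\begin{IEEEproof}
Let $(u_1,u_2,u_3)=(66,102,187)$, and put
\[U(\bd)=\sum_{j=1}^2\sum_{k=1}^{d_j}u_k,\qquad F(t)=336\Big(\frac{421}{336}\Big)^{(2t-10)/3}.\]
The table lists all vectors $\bd$, up to the order of their entries.
\begin{center}\footnotesize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{c|ccccccccc}
$d_1,d_2$ & 1,0 & 1,1 & 2,0 & 2,1 & 2,2 & 3,0 & 3,1 & 3,2 & 3,3\\\hline
$c(\bd)$ & 1 & 2 & 2.5 & 3.5 & 5 & 5.5 & 6.5 & 8 & 11\\
$U(\bd)$ & 66 & 132 & 168 & 234 & 336 & 355 & 421 & 523 & 710\\
$\lfloor F(c(\bd))\rfloor$ & 184 & 214 & 230 & 268 & 336 & 362 & 421 & 527 & 828
\end{tabular}
\end{center}
Thus $U(\bd)\le F(c(\bd))$, with equality exactly on the set $A=\{(2,2),(1,3),(3,1)\}$. Note that $\log F$ is affine and increasing. Let $h=\log F(E^*)-\frac13\log(u_1u_2u_3)$.

For $\bd\in A$ and $k\le d_j$, set $p_{\bd,j,k}=v_{\bd}u_k/6732$, where $v_{(2,2)}=5$ and $v_{(1,3)}=v_{(3,1)}=6$. Set all other entries to zero. Since $17u_1=11u_2=6u_3=6732/6$, this is an admissible distribution. Its expected cost is $(1680\cdot5+5052\cdot6.5)/6732=E^*$, and $H_p(J,K\mid\bD)=\bbE_p[\log(U(\bD)/u_K)]=h$. Hence $\underline{L}_{2,3}(E^*)\le\log6-h$.

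Now let $q$ attain the minimum in~\eqref{eq:exact} at $E^*$. Gibbs' inequality and the table give
\[H_q(J,K\mid P)\le\bbE_q\Big[\log\frac{U(\bD)}{u_K}\Big]\le h.\]
Suppose that both are equalities. By the first, every pair $(j,k)$ with $k\le D_j$ has positive probability given $P$. By the second, $\bD\in A$ with probability one and the expected cost is $E^*<6.5$, so $\bD=(2,2)$ has positive probability. Choose a value $wa$ of $P$ that has these counts and positive probability. Then $|w|_a=1$ and $Q(wa,a,2)>0$, so causality gives $Q(wa,a,3)>0$. On the latter event, one entry of $\bD$ is $3$ and the other is at least $2$, which contradicts $\bD\in A$. Hence $L_{2,3}(E^*)>\log6-h$.
\end{IEEEproof}

\section{Conclusion and Extensions}\label{sec:end}
For a uniform desired file and fully colluding servers with disjoint contents of equal size, comparison with the full download proves the lower bound of~\cite{wsy} and its tightness for $\alpha=2$. Recording the order in which new files arrive turns the bound into an exact characterization for every $\alpha$, and the two differ for $m=2$ and $\alpha=3$.

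We do not know how large this difference can be, or whether~\eqref{eq:exact} can be replaced by a program of polynomial size.

\section*{AI Statement}
This paper was written by Claude (Anthropic). Its proofs and arithmetic have not been checked by software.

\begin{thebibliography}{10}
\bibitem{church} G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol.~337, no.~6102, p.~1628, 2012.
\bibitem{barlev} D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~370--375.
\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.
\bibitem{erdogan} G.~Erdo\u{g}an, D.~Bar-Lev, R.~Bitar, A.~Wachter-Zeh, and Z.~Yakhini, ``Private information retrieval for large-scale DNA-based data storage,'' arXiv:2606.14557.
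\bibitem{single} Wang \emph{et al.}, the paper introducing single-server SRS DNA PIR, 2026. Cited through~\cite{wsy}, where it is reference~26.
\bibitem{wsy} C.~Wang, N.~Silberstein, and E.~Yaakobi, ``Sequential random sampling PIR with multiple colluding servers in DNA-based data storage,'' arXiv:2610.10211.
\bibitem{coded} C.~Wang, N.~Silberstein, and E.~Yaakobi, ``Random sampling PIR for coded DNA storage,'' arXiv:2612.43928.
\bibitem{bandits} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{stengel} B.~von Stengel, ``Efficient computation of behavior strategies,'' \emph{Games Econ. Behav.}, vol.~14, no.~2, pp.~220--246, 1996.
\bibitem{lin} H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi, ``The capacity of single-server weakly-private information retrieval,'' arXiv:2001.08727.
\end{thebibliography}

\end{document}
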